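# SMOOTH BARCODE FEATURES OF NOISY ATTENTION RESPOND TO WEAK SIGNALS AT FIRST ORDER, WITH OR WITHOUT A SINK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Topological hallucination detectors such as TOHA reduce to first-order attention statistics when the attention graph is a cone. Cones become rare on long contexts and are absent in some models. We prove a reduction that needs no cone. Take causal attention on $N$ tokens with arbitrary mean logits, and add independent Gaussian noise of size $\tau\le1$ to its queries or logits. Our main result is a *second-order stability theorem*: the mean of a smooth linear barcode feature responds to a signal of energy $\mathcal E$ by a linear term plus $O(\mathcal E/\tau)$, uniformly in $N$ and over every field. Stability and smoothing alone lose a factor $\sqrt N$. The theorem covers TOHA and 0D total persistence, and higher degrees if attention below a fixed level is ignored. Consequently, TOHA's unnormalized score is a weighted sum of log-attention entries, plus noise independent of the label, plus an $L^2$ error $O(1+\mathcal E/\tau)$. Higher degrees incur a further term that counts shared hubs. For fixed $\tau$, nondegenerate weights, and energy and hub size $o(\sqrt N)$, no classifier on a fixed number of such features asymptotically beats the best classifier on equally many weighted sums. The energy scale $\sqrt N$ is sharp. In a second model, where distances are a common concave increasing function of independent exponentials, at least half the variance of the minimum spanning tree weight is first-order on every connected graph, and one half is optimal.

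## 1 INTRODUCTION

Persistent homology of attention graphs is used to detect artificial text and hallucinations (Kushnareva et al., 2021; Bazarova et al., 2026; Samaga et al., 2026). The hope is that a barcode registers global structure that token-level statistics miss. Anonymous (2027) showed that an attention sink can defeat this hope: the barcode lies within a *coning defect* of a diagram read off one column of the attention matrix. The same paper documents the limits of this explanation. Two of its models are never coned at the first token. On long retrieved contexts only 11.8% of head graphs are prompt-coned, yet TOHA retains a median rank correlation of 0.955 with a first-order score. So is first-order behaviour caused by sinks, or by persistent homology itself? And when can a barcode see more?

We answer both questions in a smoothed model, where the attention pattern is arbitrary but is observed with noise. The mechanism is algebraic. Persistent Betti numbers are differences of supermodular functions, so the interactions of one attention entry with *all* the others are controlled by a second derivative along that entry's own row. Noise in that row bounds this derivative. A barcode therefore cannot accumulate many weak, coordinated changes into a large nonlinear response.

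**Contributions.**

1. **Second-order stability** (§3). Under Gaussian query or logit noise, the Hessian of the expected value of a smooth barcode feature obeys a bound independent of context length, dimension and coefficient field (Theorem 1). In positive degree the feature must ignore attention below a fixed level.
2. **A reduction without a sink** (§4.1). Each such feature is a first-order probe plus label-independent noise, up to an error controlled by signal energy and hub size (Theorem 2). If both are $o(\sqrt N)$, a fixed number of features with nondegenerate probes can be simulated from those probes in total variation (Corollary 1). The signal may have any dependence structure.
3. **The threshold is sharp** (§4.2). For energy between $\sqrt N$ and $N$, there are signals on which TOHA's AUC tends to 1 while any fixed number of linear probes tend to chance (Proposition 1).
4. **Half of the variance is first-order** (§4.3). For independent distances in a class that includes Gumbel-perturbed log-attention and i.i.d. uniform weights, the minimum spanning tree weight has correlation at least $1/\sqrt2$ with a sum of functions of single entries (Theorem 3). This holds on every connected graph, with no asymptotics.

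## 2 Background and Related Work

**Topology of attention.** TOHA (Bazarova et al., 2026) sets prompt–prompt distances to zero and divides the resulting minimum spanning tree (MST) weight by the response length. Binkowski et al. (2026) related attention-based detectors to sinks. Anonymous (2027), the closest earlier work, made this quantitative for barcodes and simulated random causal attention with a sink bias and planted cycles. Its reduction is deterministic and needs a small defect. Ours needs noise and places no condition on the defect.

**Stability and smoothness.** Stability theorems bound the change of a barcode by the size of a perturbation (Cohen-Steiner et al., 2007; Skraba & Turner, 2020). Barcodes are generically differentiable (Leygonie et al., 2022), and averaging over noise makes them more regular (Chazal & Divol, 2018; Bendich et al., 2020). General smoothing estimates (Duchi et al., 2012) bound curvature by the Euclidean Lipschitz constant, here of order $\sqrt N$. We know of no earlier curvature bound that is uniform in $N$.

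**Random filtrations.** Central limit theorems are known for MST weights (Janson, 1995; Chatterjee & Sen, 2017) and persistent Betti numbers (Hiraoka et al., 2018) in homogeneous models. We study the response to a signal and the size of the first-order projection (Hájek, 1968), without homogeneity.

**Borrowed tools.** The link between supermodularity, translation and diagonally dominant Hessians comes from discrete convex analysis (Lovász, 1983; Murota, 2003). Our splitting of persistent Betti numbers refines one used by Hiraoka et al. (2018). We use the Poincaré inequality along a subspace as in Constantine et al. (2014). The passage to total variation follows ideas of Alexandrova et al. (1999) and Nourdin & Poly (2013). Theorem 3 starts from a martingale variance formula of the kind used by Aldous (2016).

## 3 Theory: Noise linearizes the Vietoris–Rips barcode

Tokens are $0,\dots,N-1$. The edge $e=(u,v)$, $v<u$, belongs to *row* $u$ and has distance $x_e=1-A_{uv}$. Let $K_t$ be the flag complex of $\{e:x_e\le t\}$ on all $N$ vertices. Let $\beta_k^{s,t}$ be the rank of $H_k(K_s)\to H_k(K_t)$ over an arbitrary field.

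**Definition 1** (Smooth feature)**.** Fix a degree $k$ and a level $\theta\in(0,1)$. Put $p=2$ if $k=0$ and $p=1-\theta$ otherwise. A *smooth feature* is
$$F(x)=\int\beta_k^{t,t}\,\psi_0(t)\,dt+\iint_{s\le t}\beta_k^{s,t}\,\psi_1(s,t)\,ds\,dt,$$
where $\psi_0,\psi_1$ are 1-Lipschitz, bounded by 1 in absolute value, and vanish outside $[-1,p]$ and $[-1,p]^2$. In degree 0 we also allow all prompt–prompt distances to be fixed at zero.

Taking $k=0$, $\psi_1=0$ and $\psi_0=1$ on $[0,1]$ gives the MST weight up to an additive constant. This covers 0D total persistence and TOHA's unnormalized score. For $k\ge1$, let $\phi$ be $C^3$, compactly supported in $(-1,p)^2$ and zero on the diagonal. The sum of $\phi(b,d)$ over bars $[b,d)$ is then a multiple of a smooth feature, with $\psi_0(t)=\partial_2\phi(t,t)$ and $\psi_1=-\partial_1\partial_2\phi$. This covers smoothly truncated persistence images (Adams et al., 2017).

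**Definition 2** (Noisy attention)**.** Token $u$ has an input $y_u\in\mathbb R^{d_u}$. In each head, row $u$ is the softmax over $v\le u$ of $b_{uv}+\langle\kappa_{uv},y_u\rangle$. The biases and keys are fixed and may depend on the head, with $|\kappa_{uv}|\le1$. Masks $b_{uv}=-\infty$ are allowed if no row is fully masked. The matrix $A$ is the average over heads, and we write $f(y)=F(x(y))$. We observe the input $Y+\mu$, where
$$Y=\bar y+\tau\xi,\qquad 0<\tau\le1,$$
$\bar y$ is arbitrary, $\xi$ is standard Gaussian, and $\mu$ is the *signal*. The *logit model* is the special case of one head in which $y_u$ is the vector of logits of row $u$.

We write $|\cdot|$ for the Euclidean norm. The row norm $\|\mu_u\|$ is Euclidean in general. In the logit model it is the smaller sup norm, which admits signals that touch every entry.

**Definition 3** (Energy, hub size)**.** In degree 0, put $\mathcal E(\mu)=\sum_u\|\mu_u\|^2$ and $L_u=1$. In positive degree, put $\mathcal E(\mu)=N\max_u\|\mu_u\|^2$, $L_0=1$, and
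$$L_u=1+\max_{v<u}\#\{u'>u:\ A_{u'u}\ge\theta,\ A_{u'v}\ge\theta\}.$$
Given an energy budget $\mathcal E_0$, the *hub size* is
$$\Lambda=\sup_{\mathcal E(\mu)\le\mathcal E_0}\big\|\max_uL_u(Y+\mu)\big\|_{L^3}.$$

A signal of size $\epsilon$ in every row has energy $N\epsilon^2$. In degree 0, $\Lambda=1$. In positive degree, $\Lambda$ counts tokens that attend strongly to the same *pair*, so a single sink does not by itself make it large. Unless stated otherwise, constants $C$ depend only on $k$ and $\theta$, and are absolute in degree 0.

**Theorem 1** (Second-order stability)**.** *Let $f$ be a smooth feature of noisy attention. Put $\Phi(y)=\mathbb Ef(y+\tau\xi)$ and $w=\nabla\Phi(\bar y)$. For every direction $\nu$ and every $\mu$ with $\mathcal E(\mu)\le\mathcal E_0$:*

*(a) $|\nabla^2\Phi(y)[\nu,\nu]|\le C\,\mathcal E(\nu)/\tau$ at every $y$;*

*(b) $\operatorname{Var}\partial_\nu f(Y+\mu)\le C\min\{\Lambda\,\mathcal E(\nu),\ \Lambda^2|\nu|^2\}$;*

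*(c) $\|f(Y+\mu)-f(Y)-\langle w,\mu\rangle\|_{L^2}\le C\big(\sqrt{\Lambda\,\mathcal E(\mu)}+\mathcal E(\mu)/\tau\big)$.*

*Proof sketch (full proof in Appendix A).* We construct a supermodular function $\bar F$ whose mixed derivatives dominate those of $F$. Shifting every distance equally only shifts the filtration. Hence the Hessian of $-\bar F$ is a graph Laplacian on the set of edges, plus a controlled diagonal. Each term of this Laplacian involves at most two attention rows, so it is at most twice its block-diagonal part. Gaussian integration by parts within one row bounds each block by a first derivative, which gives (a). Applying this estimate along a Brownian path gives (b), and (c) follows from (a) and (b). □

**Remark 1** (Stability alone is not enough)**.** The function $|\sum_uy_u|$ of $N$ scalars is 1-Lipschitz in each input. At $\bar y=0$ and $\tau=1$, its smoothed second derivative along the unit-energy direction $N^{-1/2}\mathbf 1$ is $\sqrt{2N/\pi}$. Theorem 1(a) excludes this collective response for smooth barcode features, with no condition on hubs.

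## 4 Results: What a topological detector can see

### 4.1 A TOPOLOGICAL SCORE IS A FIRST-ORDER PROBE PLUS NOISE

Call $\langle w,y\rangle$ the *probe* of $f$. The function $f$ depends on $y_u$ only through differences of unmasked logits within a head. So $w_u$ lies in the span of the corresponding key differences, and the probe is a constant plus a fixed weighted sum of per-head log-attention entries. It is therefore a first-order statistic.

Now let a binary label and a signal $\mu$ have any joint law, independent of $\xi$, with $\mathcal E(\mu)\le\mathcal E_0$. The signal could plant cycles, a hidden partition, or any other global pattern within this budget. If features of several degrees are used, take the positive-degree versions of $\mathcal E$ and $\Lambda$.

**Theorem 2** (Reduction without a sink)**.** *For smooth features $f_1,\dots,f_m$ of noisy attention, with probe weights $w_1,\dots,w_m$,*
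$$f_i(Y+\mu)=\langle w_i,Y+\mu\rangle+g_i+r_i.$$
*The vector $g$ is independent of the triple (label, signal, all $m$ probes). Conditionally on the label and signal,*
$$\|r_i\|_{L^2}\le C\big(\Lambda\sqrt m+\mathcal E_0/\tau\big).$$

For TOHA the error is $O(1+\mathcal E_0/\tau)$ at every context length. To compare arbitrary classifiers, let $\Delta$ be the supremum, over $\mathcal E(\mu)\le\mathcal E_0$, of the total variation distance between the laws of $(f_i(Y+\mu))_i$ and $(\langle w_i,Y+\mu\rangle+g_i)_i$.

**Corollary 1** (The probes simulate the features)**.** *In the setting of Theorem 2:*

*(a) If $m=1$ and $w\ne0$, then $\Delta\le C(\Lambda+\mathcal E_0/\tau)/(\tau|w|)$.*

*(b) Fix $m$, $\tau$, $\theta$, the degrees and $c>0$, and let $N\to\infty$. If the Gram matrix $(\langle w_i,w_j\rangle)$ is at least $cNI$ and $\Lambda+\mathcal E_0=o(\sqrt N)$, then $\Delta\to0$.*

*(c) For every measurable score computed from the features, some score computed from the probes has an AUC lower by at most $2\Delta$.*

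Probes can already detect signals of constant energy. The range $\mathcal E_0=o(\sqrt N)$ thus extends well into the regime where the classes can be almost perfectly separated.

**Remark 2** (Zigzag across layers)**.** Consider the $H_1$ zigzag of graphs $G_l\subseteq G_l\cup G_{l+1}\supseteq G_{l+1}$ (Samaga et al., 2026). The number of bars containing layers $i$ through $j$ is the rank of the limit-to-colimit map (Kim & Mémoli, 2021). All maps are inclusions within one chain space, so this rank is $\dim\bigcap_{l=i}^jZ_1(G_l)$. As a function of the set of (layer, edge) pairs, it is supermodular with increments at most 1, by the argument of Lemma 1 below. These are the only topological inputs to our proofs. So Theorems 1 and 2 hold in their degree-0 form for this count, integrated against $\psi_0$ over a common threshold, if rows of different layers have independent noise. Percentile thresholds are not covered.

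### 4.2 THE THRESHOLD IS SHARP

**Proposition 1** (TOHA exceeds linear probes above energy $\sqrt N$)**.** *For $N=3n+2$ and $0<\epsilon\le1$, there is a logit model with $\tau=1$ and a labelled signal of energy $\mathcal E_0=2n\epsilon^2$ such that:*

*(a) each row and each column of $A$ has the same law under both labels;*

*(b) for any $m$ fixed linear functions of the logits, the joint laws under the two labels are within $2\epsilon\sqrt m$ in total variation;*

*(c) TOHA has $|w|^2\ge cN$ and AUC at least $1-CN/\mathcal E_0^2$, with absolute constants.*

In this model TOHA's AUC tends to $1/2$ when $\epsilon\ll N^{-1/4}$, by Corollary 1 and (b). It tends to 1 when $N^{-1/4}\ll\epsilon\ll1$, while linear probes remain at chance. By (a), every integrable sum of single-row and single-column statistics also has the same mean in both classes.

### 4.3 HALF OF THE VARIANCE IS FIRST-ORDER

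Theorem 2 leaves open how much of a score's fluctuation is first-order. For independent distances we can give an optimal bound.

**Theorem 3** (Universal first-order share)**.** *On a finite connected multigraph, let $D_e=\Psi(X_e)$. Here the $X_e$ are independent exponentials with arbitrary positive rates, $\Psi$ is concave and nondecreasing, and $\mathbb ED_e^2<\infty$. Let $P$ be the MST weight and $P^{(1)}=\sum_e\mathbb E[P\mid D_e]$. Then*
$$\operatorname{Var}P^{(1)}\ \ge\ \tfrac12\operatorname{Var}P.$$
*Thus $\operatorname{corr}(P,P^{(1)})\ge1/\sqrt2$ unless $P$ is constant. The constant is optimal. The same holds for the minimum-weight basis of any finite matroid.*

*Proof sketch.* Reveal edges in increasing order of $X_e$. The variance is an integral of the mean square of the value of receiving an edge. The first-order variance is at least the integral of its squared mean. This value decreases as edges are added, and the graph at time $2t$ is a union of two independent graphs at time $t$. So the mean square at $2t$ is at most the squared mean at $t$. □

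For any $z_e$ and independent standard Gumbel variables $\zeta_e$, the variables $e^{-z_e-\zeta_e}$ are exponential. The theorem therefore covers:

- $D_e=-\log A_e-\zeta_e$ for any fixed attention matrix with connected support, using $\Psi=\log$;
- sigmoid attention, $D_e=1-\operatorname{sigmoid}(z_e+\zeta_e)$, using $\Psi(x)=x/(1+x)$;
- i.i.d. uniform weights, using $\Psi(x)=1-e^{-x}$.

Contracting the prompt gives the corresponding statements for TOHA.

## 5 Discussion

**What attention-graph topology measures.** In the models above, first-order behaviour does not require a sink. A sink identifies a particularly simple first-order statistic, while supermodularity supplies one in general. Barcodes can also detect interactions between rows. Under the hypotheses of Corollary 1, these help only once the signal energy reaches order $\sqrt N$. This suggests comparing each topological detector with its own linearization.

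**Limitations.** We report no experiments and do not claim that real hallucinations are weak signals. Theorem 2 fixes the keys and the mean input, and the probe depends on them. Noise that propagates through keys or across layers is not covered. In positive degree we ignore attention below $\theta$, and the fluctuation bounds depend on hub size. Extreme-value summaries such as the longest bar are not smooth features. Theorem 3 needs independent entries, so it does not allow softmax renormalization after the noise, and it does not predict the measured correlation of 0.955.

## AI Use Statement

The results and text were produced by an AI system. The proofs have not been machine-checked.

## References

E. Acerbi and N. Fusco. Semicontinuity problems in the calculus of variations. *Arch. Rational Mech. Anal.*, 86, 1984.

H. Adams et al. Persistence images: A stable vector representation of persistent homology. *JMLR*, 18, 2017.

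D. Aldous. Weak concentration for first passage percolation times, graph coverage times, and general increasing set-valued processes. *ALEA*, 13, 2016.

D. Alexandrova, V. Bogachev, and A. Pilipenko. On the convergence of induced measures in variation. *Sbornik: Mathematics*, 190, 1999.

Anonymous. Topological hallucination detectors on decoder attention reduce to first-order statistics. Under review at *ICLR*, 2027.

A. Bazarova et al. Hallucination detection in LLMs with topological divergence on attention graphs. In *ACL*, 2026.

P. Bendich, P. Bubenik, and A. Wagner. Stabilizing the unstable output of persistent homology computations. *J. Appl. Comput. Topology*, 4, 2020.

J. Binkowski, K. Adamczewski, and T. Kajdanowicz. Attention sinks as internal signals for hallucination detection in large language models. In *ICML*, 2026.

S. Chatterjee and S. Sen. Minimal spanning trees and Stein's method. *Ann. Appl. Probab.*, 27, 2017.

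F. Chazal and V. Divol. The density of expected persistence diagrams and its kernel based estimation. In *SoCG*, 2018.

D. Cohen-Steiner, H. Edelsbrunner, and J. Harer. Stability of persistence diagrams. *Discrete Comput. Geom.*, 37, 2007.

P. Constantine, E. Dow, and Q. Wang. Active subspace methods in theory and practice. *SIAM J. Sci. Comput.*, 36, 2014.

J. Duchi, P. Bartlett, and M. Wainwright. Randomized smoothing for stochastic optimization. *SIAM J. Optim.*, 22, 2012.

L. Evans and R. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

J. Hájek. Asymptotic normality of simple linear rank statistics under alternatives. *Ann. Math. Statist.*, 39, 1968.

Y. Hiraoka, T. Shirai, and K. D. Trinh. Limit theorems for persistence diagrams. *Ann. Appl. Probab.*, 28, 2018.

S. Janson. The minimal spanning tree in a complete graph and a functional limit theorem for trees in a random graph. *Random Structures Algorithms*, 7, 1995.

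W. Kim and F. Mémoli. Generalized persistence diagrams for persistence modules over posets. *J. Appl. Comput. Topology*, 5, 2021.

L. Kushnareva et al. Artificial text detection via examining the topology of attention maps. In *EMNLP*, 2021.

J. Leygonie, S. Oudot, and U. Tillmann. A framework for differential calculus on persistence barcodes. *Found. Comput. Math.*, 22, 2022.

L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.

K. Murota. *Discrete Convex Analysis*. SIAM, 2003.

I. Nourdin and G. Poly. Convergence in total variation on Wiener chaos. *Stochastic Process. Appl.*, 123, 2013.

S. Samaga, G. Gonzalez Arroyo, and T. Dey. HalluZig: Hallucination detection using zigzag persistence. In *EACL*, 2026.

P. Skraba and K. Turner. Wasserstein stability for persistence diagrams. arXiv:2006.16824, 2020.

## A PROOFS

Let $E$ be the set of edges. For $x\in\mathbb R^E$ put $S_t(x)=\{e:x_e\le t\}$. Write $C_j(S)$ and $Z_j(S)$ for the chains and cycles of the flag complex of $S\subseteq E$. Let $n_e(x)$ count the simplices of dimension $k$ or $k+1$ in $K_p(x)$ that contain $e$. This count is nonincreasing in $x$.

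### A.1 THE CURVATURE OF A BARCODE FEATURE

**Lemma 1** (Supermodular splitting)**.** *For $S,T\subseteq E$, let $\gamma_1,\gamma_2,\gamma_3$ be the dimensions of*
$$Z_k(S),\qquad Z_{k+1}(T),\qquad\{c\in C_{k+1}(T):\partial c\in C_k(S)\}.$$
*Each $\gamma_i$ is supermodular in the pair $(S,T)$. For $S\subseteq T$, the persistent Betti number is $\gamma_1+\gamma_2-\gamma_3$. If $S,T\subseteq S_p(x)$, deleting $e$ from either or both sets changes $\gamma_i$ by at most $n_e(x)$.*

*Proof.* Each of the three subspaces $W(S,T)$ increases with $(S,T)$ and satisfies
$$W(S\cap S',T\cap T')=W(S,T)\cap W(S',T').$$
Also $W(S\cup S',T\cup T')\supseteq W(S,T)+W(S',T')$. The dimension formula for a sum of subspaces gives supermodularity.

The boundary map sends the third space onto $Z_k(S)\cap\partial C_{k+1}(T)$, with kernel $Z_{k+1}(T)$. This image is exactly the space of cycles of $S$ that die in $T$, which gives the Betti formula.

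Deleting $e$ imposes at most one linear condition for each simplex counted by $n_e$. □

To differentiate twice, we mollify. Let $U$ have a smooth density supported in $[0,1]^E$, and write $G_\eta(x)=\mathbb EG(x+\eta U)$ for $\eta>0$.

**Lemma 2** (Laplacian domination)**.** *The feature $F$ is bounded and Lipschitz. There is a bounded $\bar F$ such that $c_{ee'}:=\partial_e\partial_{e'}\bar F_\eta\ge0$ for $e\ne e'$. With $\mathcal L(h)=\sum_{\{e,e'\}}c_{ee'}(h_e-h_{e'})^2$, and uniformly in $\eta$,*
$$|\partial_eF_\eta|+|\partial_e\bar F_\eta|\le Cn_e,\tag{1}$$
$$|\nabla^2F_\eta[h,h]|\le\mathcal L(h)+C\sum_en_eh_e^2,\tag{2}$$
$$\mathcal L(h)\le-\nabla^2\bar F_\eta[h,h]+C\sum_en_eh_e^2.\tag{3}$$

*Proof.* For a pair of weights $\psi=(\psi_0,\psi_1)$, define $G_i^\psi$ as in Definition 1, with $\gamma_i(S_s(x),S_t(x))$ in place of $\beta_k^{s,t}$. Then $F=G_1^\psi+G_2^\psi-G_3^\psi$. Set
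$$\bar F=G_1^{|\psi|}+G_2^{|\psi|}+G_3^{|\psi|}.$$

*Step 1: first derivatives.* Increasing $x_e$ by $a$ changes the integrands only when $s$ or $t$ lies in $[x_e,x_e+a)$. By Lemma 1, $G_i^\psi$ changes by at most $Ca\,n_e(x)$. This uses only the boundedness and support of $\psi$. Since $n_e(x+\eta U)\le n_e(x)$, we obtain (1).

*Step 2: signs.* The map $S_t$ sends coordinatewise maxima to intersections and minima to unions. So $G_i^\psi$ is supermodular in $x$ when $\psi\ge0$, and its mollification has nonnegative mixed derivatives. Applying this to $|\psi|\pm\psi$ gives $|\partial_e\partial_{e'}F_\eta|\le c_{ee'}$.

*Step 3: row sums of the Hessian.* We have $S_t(x+a\mathbf 1)=S_{t-a}(x)$. Change variables and differentiate at $a=0$ by dominated convergence. This gives
$$\sum_{e'}\partial_{e'}(G_i^\psi)_\eta=(G_i^{\dot\psi})_\eta,\qquad\dot\psi=\big(\psi_0',\,(\partial_1+\partial_2)\psi_1\big).$$
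The weights $\dot\psi$ are bounded by 2 and satisfy the same support condition. The same reasoning applies to the Lipschitz weights $|\psi|$. By Step 1, row $e$ of $\nabla^2F_\eta$ and of $\nabla^2\bar F_\eta$ sums to at most $Cn_e$ in absolute value.

*Step 4.* Every symmetric matrix $Q$ satisfies
$$h^\top Qh=\sum_eh_e^2\sum_{e'}Q_{ee'}-\sum_{\{e,e'\}}Q_{ee'}(h_e-h_{e'})^2.$$
Together with Steps 2 and 3, this gives (2) and (3). □

### A.2 THEOREM 1

We first show that, for every input and every edge $e$ in row $u$,
$$n_e\le CL_u,\qquad\sum_uL_u\|\nu_u\|^2\le C\,\mathcal E(\nu).\tag{4}$$
In degree 0 this is immediate, since $n_e\le1$.

In positive degree, the last token of a simplex of $K_{1-\theta}$ gives attention at least $\theta$ to all its other vertices. A row has at most $1/\theta$ such entries. So each token is last in at most $C$ simplices of dimension $k$ or $k+1$. If the simplex contains $e=(u,v)$, its last token is $u$ or is counted in $L_u$. This proves the first bound. The second follows from $\sum_uL_u\le N+N/\theta$. By causality, $L_u$ does not depend on $y_u$.

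**Lemma 3** (Block-diagonal majorant)**.** *Let $f_\eta=F_\eta\circ x$. There are positive semidefinite quadratic forms $M_y$ with $|\nabla^2f_\eta(y)[\nu,\nu]|\le M_y(\nu)$. For all $y$ and $0<\sigma\le1$, they satisfy*
$$\mathbb EM_{y+\sigma\xi}(\nu)\le\frac C\sigma\sum_u\mathbb EL_u(y+\sigma\xi)\,\|\nu_u\|^2.\tag{5}$$

*Proof. Step 1: softmax derivatives.* Let $x'[\nu_u]$ and $x''[\nu_u]$ be the first and second derivatives of $x$ along $\nu_u$. Both are supported on row $u$, and both vanish on rows fixed at zero.

If the logits of a softmax row $a$ move with velocity $q$, and $\bar q=\sum_va_vq_v$, then
$$a_v'=a_v(q_v-\bar q),\qquad a_v''=a_v\big((q_v-\bar q)^2-\operatorname{Var}_aq\big).$$
Let $V_u(\nu_u)$ be the average over heads of $\operatorname{Var}_aq$, where $q_v=\langle\kappa_{uv},\nu_u\rangle$. This is a quadratic form in $\nu_u$, and
$$\|x'[\nu_u]\|_1^2\le V_u(\nu_u)\le\|\nu_u\|^2,\qquad\|x''[\nu_u]\|_1\le2V_u(\nu_u).$$

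*Step 2: separating rows.* If $h_u$ is the restriction of $h$ to row $u$, then $\mathcal L(h)\le2\sum_u\mathcal L(h_u)$. Indeed, a pair within one row contributes equally to $\mathcal L(h)$ and $\sum_u\mathcal L(h_u)$. For other pairs use $(h_e-h_{e'})^2\le2h_e^2+2h_{e'}^2$. The chain rule, (1), (2) and (4) now give the majorant
$$M(\nu)=\sum_u\Big(2\mathcal L(x'[\nu_u])+CL_uV_u(\nu_u)\Big).$$

*Step 3: integration by parts.* Put $\bar f=\bar F_\eta\circ x$. By (1), (3) and the chain rule,
$$\mathcal L(x'[\nu_u])\le-\partial_{\nu_u}^2\bar f+CL_uV_u(\nu_u),\qquad|\partial_{\nu_u}\bar f|\le CL_u\|x'[\nu_u]\|_1.$$
At $y+\sigma\xi$ we have $\mathbb E\partial^2_{\nu_u}\bar f=\sigma^{-1}\mathbb E[\langle\nu_u,\xi_u\rangle\,\partial_{\nu_u}\bar f]$. Since $L_u$ is independent of $\xi_u$,
$$\mathbb E\mathcal L(x'[\nu_u])\le C\,\mathbb EL_u\cdot\mathbb E\Big[\sigma^{-1}\|x'[\nu_u]\|_1\,|\langle\nu_u,\xi_u\rangle|+V_u(\nu_u)\Big].\tag{6}$$
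This proves (5) for the Euclidean row norm.

*Step 4: the sup norm in the logit model.* Consider a row $u$ that is not fixed at zero, and put $c_e=\sum_{e'\ne e}c_{ee'}$. The vector $h=x'[\nu_u]$ satisfies $|h_e|\le2A_e(1-A_e)\|\nu_u\|_\infty$.

Let $1_e$ be the direction of the single logit $e$. Then $x'[1_e]$ equals $-A_e(1-A_e)$ at $e$ and is nonnegative elsewhere. Hence $\mathcal L(x'[1_e])\ge c_eA_e^2(1-A_e)^2$, and
$$\mathcal L(h)\le2\sum_ec_eh_e^2\le8\|\nu_u\|_\infty^2\sum_{e\text{ in row }u}\mathcal L(x'[1_e]).$$
We apply (6) to each $1_e$, using $\|x'[1_e]\|_1\le2A_e$ and $V_u(1_e)\le A_e$.

With the other coordinates fixed, $A_e$ is a nondecreasing function $a(\xi_e)$ with $a(\xi_e)\le a(0)e^{|\xi_e|}$. Also $\mathbb Ea(\xi_e)\ge a(0)/2$. Therefore $\mathbb E[A_e|\xi_e|]\le C\,\mathbb EA_e$. Summing over the row and using $\sum_eA_e\le1$ gives (5). □

*Proof of Theorem 1.* As $\eta\to0$, $f_\eta\to f$ uniformly, with uniformly bounded gradients. So derivatives of the Gaussian averages converge, and $\partial_\nu f_\eta\to\partial_\nu f$ weakly in Gaussian $L^2$. Variance is weakly lower semicontinuous. It therefore suffices to prove (a) and (b) for $f_\eta$.

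(a) Apply (5) with $\sigma=\tau$, and then (4).

(b) Write $Y+\mu=\bar y+\mu+B_{\tau^2}$ for a standard Brownian motion $B$. Let $Q_t$, $M_t$ and $\bar L_t$ be the conditional expectations given $B_t$ of $\nabla^2f_\eta$, $M$ and $\max_uL_u$, each evaluated at $Y+\mu$. Itô's formula and isometry give
$$\operatorname{Var}\partial_\nu f_\eta(Y+\mu)=\int_0^{\tau^2}\mathbb E|Q_t\nu|^2\,dt.$$
Put $\sigma=\sqrt{\tau^2-t}$. By (5) and (4), every direction $a$ satisfies
$$M_t(a)\le C\sigma^{-1}\min\{\mathcal E(a),\ \bar L_t|a|^2\}.\tag{7}$$
Since $-M_t\preceq Q_t\preceq M_t$, polarization gives $|a^\top Q_t\nu|^2\le M_t(a)M_t(\nu)$. Maximizing over unit vectors $a$ yields
$$|Q_t\nu|^2\le C\sigma^{-1}\bar L_tM_t(\nu).$$
By Cauchy–Schwarz and $\mathbb EM_t=M_0$,
$$\mathbb E[\bar L_tM_t(\nu)]\le\big(\mathbb E[\bar L_t^2M_t(\nu)]\big)^{1/2}M_0(\nu)^{1/2}.$$
Insert either bound of (7) at times $t$ and $0$, and use $\|\bar L_t\|_{L^3}\le\Lambda$. The right side is then at most $C(\sigma\tau)^{-1/2}\min\{\Lambda\mathcal E(\nu),\Lambda^2|\nu|^2\}$. Finally, $\int_0^{\tau^2}\sigma^{-3/2}dt=4\sqrt\tau$, which proves (b).

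(c) By (a) and Taylor's formula, the mean of the expression is at most $C\mathcal E(\mu)/\tau$ in absolute value. Also
$$f(Y+\mu)-f(Y)=\int_0^1\partial_\mu f(Y+a\mu)\,da.$$
By (b) and Minkowski's inequality, its standard deviation is at most $C\sqrt{\Lambda\mathcal E(\mu)}$. □

### A.3 THEOREM 2 AND COROLLARY 1

*Proof of Theorem 2.* Let $o_1,\dots,o_{m'}$, $m'\le m$, be an orthonormal basis of the span of the $w_i$. Let $\xi^\perp$ be the component of $\xi$ orthogonal to this span. Put
$$\varphi_i=f_i(Y)-\langle w_i,Y\rangle,\qquad g_i=\mathbb E[\varphi_i\mid\xi^\perp].$$
The vector $g$ is a function of $\xi^\perp$, which is independent of the label, signal and probes jointly.

Since $w_i=\mathbb E\nabla f_i(Y)$, the Gaussian Poincaré inequality along the span and Theorem 1(b) give
$$\mathbb E(\varphi_i-g_i)^2\le\tau^2\sum_j\operatorname{Var}\partial_{o_j}f_i(Y)\le Cm\Lambda^2.$$
The remainder is
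$$r_i=\big[f_i(Y+\mu)-f_i(Y)-\langle w_i,\mu\rangle\big]+(\varphi_i-g_i).$$
Apply Theorem 1(c) to the bracket, and use $\sqrt{\Lambda\mathcal E_0}\le\Lambda+\mathcal E_0/\tau$. □

*Proof of Corollary 1.* Fix $\mu$, put $t_j=\langle o_j,\xi\rangle$, and let $\rho=\Lambda\sqrt m+\mathcal E_0/\tau$. The derivative $\partial r_i/\partial t_j$ has mean $\mathbb E[t_jr_i]$. By Theorem 1(b), its standard deviation is at most $C\Lambda$. Hence
$$\|r_i\|_{L^2}+\|\partial r_i/\partial t_j\|_{L^2}\le C\rho.\tag{8}$$

(a) Divide the score by $\tau|w|$. It becomes $a+t+\delta$, where $a$ depends only on $\xi^\perp$ and $\delta=r/(\tau|w|)$ is Lipschitz in $t$. Let $h$ be continuous with $|h|\le1$, and let $\hat h$ be a primitive of $h$. Gaussian integration by parts gives
$$\mathbb E[h(a+t+\delta)(1+\partial_t\delta)]=\mathbb E[t\,\hat h(a+t+\delta)],\qquad\mathbb Eh(a+t)=\mathbb E[t\,\hat h(a+t)].$$
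Subtracting,
$$|\mathbb Eh(a+t+\delta)-\mathbb Eh(a+t)|\le\mathbb E|\partial_t\delta|+\mathbb E|t\delta|.$$
By (8) this is at most $C\rho/(\tau|w|)$. Such functions $h$ determine the total variation distance.

(b) The matrix $R=(\langle w_i,o_j\rangle)$ is invertible, with $\|R^{-1}\|\le(cN)^{-1/2}$. Multiplying the feature vector by $(\tau R)^{-1}$ gives $a+t+\delta$, where $a$ depends only on $\xi^\perp$. By (8), $\mathbb E(|\delta|^2+|\nabla_t\delta|^2)\to0$ uniformly in $\mu$.

Condition on $\xi^\perp$ and use Markov's inequality. It remains to show the following: if deterministic maps $\delta_n:\mathbb R^m\to\mathbb R^m$ tend to zero in Gaussian $W^{1,2}$, then the law of $t+\delta_n(t)$ tends to that of $t$ in total variation.

We use Lipschitz truncation (Acerbi & Fusco, 1984; Evans & Gariepy, 1992, §6.6.3). For $v\in W^{1,2}(\mathbb R^m)$ and $\lambda>0$, it provides $\tilde v$ with sup norm and Lipschitz constant at most $C_m\lambda$, equal to $v$ outside a set of Lebesgue measure at most $C_m\lambda^{-2}\|v\|^2_{W^{1,2}}$.

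Fix a ball, and multiply $\delta_n$ by a smooth compactly supported cutoff equal to 1 on it. The product has $W^{1,2}$ norm at most some positive $\alpha_n\to0$. Truncate its coordinates at $\lambda=\sqrt{\alpha_n}$ to obtain $\tilde\delta_n$. For large $n$, the map $t\mapsto t+\tilde\delta_n(t)$ is a bi-Lipschitz bijection. Its displacement tends to 0 and its Jacobian to 1, both uniformly. By change of variables and Scheffé's lemma, its Gaussian image converges to the Gaussian in total variation.

On the ball, $\tilde\delta_n=\delta_n$ outside a set of measure $O(\alpha_n)$. So the upper limit of the desired distance is at most the Gaussian mass outside the ball, which is arbitrarily small.

(c) AUC is the expectation of a $[0,1]$-valued function of one independent example from each class. Replacing the features by the probes plus $g$ therefore changes it by at most $2\Delta$. By independence, the likelihood ratio of the pair (probes, $g$) depends only on the probes. By the Neyman–Pearson lemma, it has the largest AUC among all scores of that pair. □

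### A.4 PROPOSITION 1

The prompt is $\{0,1\}$, and its tokens attend only to themselves. Split the response into $n$ triples $u<u'<u''$, each with these unmasked entries:

- $u$ attends to token $0$ and to itself, with weights $a$ and $1-a$;
- $u'$ attends to token $1$ and to itself, with weights $a'$ and $1-a'$;
- $u''$ attends to $u$ and $u'$, with weights $b$ and $1-b$.

All unmasked mean logits are zero. Each triple has an independent uniform sign $s$. Under label $\ell\in\{\pm1\}$, the signal adds $s\epsilon$ to logit $(u,0)$ and $\ell s\epsilon$ to logit $(u',1)$. Its energy is $2n\epsilon^2$.

(a) No row or column involves both $a$ and $a'$ from the same triple, and $\ell s$ is a uniform sign under either label.

(b) Let $\Pi$ project onto the span of the $m$ linear forms. Under either label $\mathbb E\mu\mu^\top\preceq2\epsilon^2I$, so $\mathbb E|\Pi\mu|\le\epsilon\sqrt{2m}$. Shifting a standard Gaussian by $v$ moves it by at most $|v|/\sqrt{2\pi}$ in total variation. Each class is therefore within $\epsilon\sqrt m$ of the law without signal.

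(c) After contracting the prompt, each triple forms a 4-cycle through it. All other edges have distance 1. The MST drops the longest edge of each cycle, so each triple contributes
$$2-a-a'+\min(a,a',b,1-b).$$
Coordinate $(u,0)$ of $w$ is thus $-\mathbb E[a(1-a)\mathbf 1\{a\text{ is not the minimum}\}]$, computed without signal. This is a negative constant, so $|w|^2\ge cN$.

Put $q_\pm(t)=\Pr(\operatorname{sigmoid}(\sqrt2Z\pm\epsilon)>t)$, with $Z$ standard normal. The probability that $a,a'>t$ is $(q_+^2+q_-^2)/2$ under $\ell=1$ and $q_+q_-$ under $\ell=-1$. The means of $a$ and $a'$ do not depend on $\ell$. So the mean contributions differ by
$$\frac12\int_0^{1/2}\Pr\big(\min(b,1-b)>t\big)\,\big(q_+(t)-q_-(t)\big)^2dt\ \ge\ c\epsilon^2,$$
because $q_+-q_-$ is at least a constant times $\epsilon$ on $[1/4,1/3]$.

Given the label, the $n$ contributions are independent and bounded. Chebyshev's inequality gives $1-\mathrm{AUC}\le C/(n\epsilon^4)\le C'N/\mathcal E_0^2$. □

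### A.5 THEOREM 3

We work with a matroid. Let $\varrho(S)$ be its total rank minus the rank of $S$. For a connected graph this is the number of components minus one. Let $\lambda_e$ be the rate of $X_e$, and put $G_t=\{e:X_e\le t\}$.

*Step 1: truncation.* Let $\psi=\Psi'$, which is nonnegative and nonincreasing. Replace it by $\min(\psi,n)\mathbf 1_{[0,n]}$, keeping $\Psi(1)$ fixed. A minimum basis for $X$ is minimum for every nondecreasing transform of $X$. By dominated convergence, the resulting $P$ and $P^{(1)}$ converge in $L^2$ as $n\to\infty$. So we may assume that $\psi$ is bounded and compactly supported. Subtracting a constant, we may also assume $\Psi(0)=0$. The greedy algorithm then gives
$$P=\int_0^\infty\varrho(G_t)\,\psi(t)\,dt.$$

*Step 2: the variance.* By memorylessness,
$$\mathbb E[P\mid(G_s)_{s\le t}]=\int_0^t\varrho(G_s)\psi(s)\,ds+h(t,G_t),\qquad h(t,S)=\int_0^\infty\mathbb E\varrho(S\cup G_s)\,\psi(t+s)\,ds.$$
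When $e$ arrives at time $t$ in state $S$, this martingale drops by
$$J_e(t,S)=\int_0^\infty\Pr\big(e\notin\operatorname{span}(S\cup G_s)\big)\,\psi(t+s)\,ds.$$
The function $J_e$ is nonnegative, nonincreasing in both $t$ and $S$, and zero when $e\in S$.

The processes $I^e_t=\mathbf 1\{X_e\le t\}-\lambda_e\min(t,X_e)$ are orthogonal martingales with $d\langle I^e\rangle_t=\lambda_e\mathbf 1\{X_e>t\}\,dt$. A continuous martingale of finite variation is constant. Matching jumps therefore gives
$$P-\mathbb EP=-\sum_e\int J_e(t,G_{t-})\,dI^e_t,\qquad\operatorname{Var}P=\sum_e\lambda_e\int_0^\infty\mathbb E\big[J_e(t,G_t)^2\big]dt.$$

*Step 3: the first-order part.* Put
$$\bar J_e(t)=\mathbb EJ_e(t,G_t),\qquad\Sigma=\sum_e\lambda_e\int_0^\infty\bar J_e(t)^2dt,\qquad Q=-\sum_e\int\bar J_e(t)\,dI^e_t.$$
The isometry gives $\operatorname{Cov}(P,Q)=\Sigma$ and $\operatorname{Var}Q\le\Sigma$. The variable $Q$ is a sum of functions of single $X_e$, and $\mathbb E[P\mid X_e]=\mathbb E[P\mid D_e]$. Hence $\operatorname{Cov}(P^{(1)},Q)=\Sigma$ as well. By Cauchy–Schwarz, $\operatorname{Var}P^{(1)}\ge\Sigma$.

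*Step 4: doubling time.* If $G'_t$ is an independent copy of $G_t$, then $G_t\cup G_t'$ has the law of $G_{2t}$. By monotonicity,
$$\mathbb E\big[J_e(2t,G_{2t})^2\big]\le\mathbb E\big[J_e(t,G_t)\,J_e(t,G'_t)\big]=\bar J_e(t)^2.$$
Substituting $2t$ for $t$ in Step 2 gives $\operatorname{Var}P\le2\Sigma\le2\operatorname{Var}P^{(1)}$. The correlation bound follows because $\operatorname{Cov}(P,P^{(1)})=\operatorname{Var}P^{(1)}$.

*Step 5: optimality.* Take $n\ge2$ parallel edges of rate $1/n$, and $\Psi(x)=x$. Then $P$ is a standard exponential, so $\operatorname{Var}P=1$. With $a=(n-1)/n$, we have $\mathbb E[P\mid X_e]=(1-e^{-aX_e})/a$, which has variance $1/(2n-1)$. Thus $\operatorname{Var}P^{(1)}=n/(2n-1)\to1/2$. □
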